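# Context Length Changes Complexity: Singular Minimum Description Length for Long Documents

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the description length of text under a transformer depends on how the text is divided into documents. For $n$ tokens in independent documents of fixed length, singular learning theory gives redundancy $\lambda\log n$, where $\lambda$ is the learning coefficient. We prove that this remains an upper bound for arbitrarily dependent contexts, but need not be the leading term once documents grow. For transformers of any depth, with rotary or no positional encoding, whose token statistics converge at a polynomial rate, documents of length $n^\theta$ with $\theta<1$ cost $\Lambda(\theta)\log n$. The function $\Lambda$ is piecewise linear and is computed by resolution of singularities. Under a non-resonance condition we also determine the local coefficient of a single unbroken document. Unlike $\lambda$, it can be irrational. We obtain closed forms for a singular family of arbitrary width.

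## 1 Introduction

The complexity of a model can be measured by its *redundancy*, the extra code length we pay to transmit data when the weights are unknown. Urdshals et al. (2025) develop this idea for neural networks. For $n$ independent samples they give a two-part code with redundancy
$$\lambda\log n-(m-1)\log\log n+O_p(1),$$
where $\lambda$ and $m$ are the learning coefficient and multiplicity of singular learning theory (SLT; Watanabe, 2009). The tokens seen by a language model are not independent, however. What should count as a sample?

Their answer, in Appendix F.2, is to treat each context window of $M$ tokens as one sample. They leave open whether dependence affects the leading term. For fixed $M$ it makes no difference whether we count documents or tokens, since $\lambda\log M$ disappears into the remainder. In practice $\log M$ is not small compared with $\log n$. The Pythia models (Biderman et al., 2023) have $M=2048$ and about $3\times10^{11}$ training tokens, so the ratio of logarithms is about $0.29$.

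We therefore ask for the redundancy of $N$ documents of length $M$ when both can grow. Attention averages over the context, and these averages settle down. A change of weights that moves the logits at position $t$ by $t^{-\sigma}$, with $\sigma<1/2$, produces information of order $M^{1-2\sigma}$ per document. Different features of the weights thus have different effective sample sizes, and these interact with the singularities of the model.

**Contributions.**

- **We prove an upper bound with no independence assumption** (Theorem 1). The learning coefficient is the same for all sufficiently long windows, and it bounds the redundancy for every way of choosing contexts.
- **We derive the long-context coefficient** (Theorems 2 and 3). It is a weighted real log canonical threshold, with weights given by the relaxation exponents of the attention averages.
- **We compute it** (Theorems 4 and 5). For rapidly settling sources satisfying rank conditions, the redundancy is $\lambda\log N+\frac\varrho2\log M$, where $\varrho$ is bounded independently of depth and width. For a singular network with $H$ hidden units and a small relaxation exponent $\alpha$, it is $\lambda\log n-H\alpha\log M$.

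The question of Urdshals et al. thus has a two-part answer. The learning coefficient survives dependence as a worst case. It can fail to be the actual coefficient, even when token frequencies obey a law of large numbers.

## 2 Related Work

**Singular description length.** Watanabe (2009) proved the expansion above for Bayesian mixtures, and Lau et al. (2024) introduced the local learning coefficient (LLC). Troiani and Murfet (2026) transfer the upper bound to the Solomonoff distribution. These expansions concern independent samples, as does the analysis of hidden Markov sequences of fixed length by Yamazaki and Watanabe (2005). Theorem 5 contains the learning coefficient of Aoyagi and Watanabe (2005) as the case $\theta=0$.

**Dependent data.** Regular Markov models cost $\frac12\log n$ per parameter (Atteson, 1999). For regular nonstationary models, Ploberger and Phillips (2003) replace the parameter count by a log determinant of the information matrix. The closest precedent for our rates is Bercu and Laulin (2021). They show that the memory parameter $p>3/4$ of the elephant random walk has information of order $n^{4p-3}$. Their model is regular and has one parameter. We treat singular models of any dimension and depth.

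**Self-reinforcing processes.** A sequence driven by its own frequencies is a generalized urn (Hill et al., 1980; Benaïm, 1997). The distinction between eigenvalues with real part above and below $1/2$ is classical (Janson, 2004). Blumer et al. (2026) study unbounded transformer generation by stochastic approximation, and Duerinckx et al. (2026) derive a mean-field limit for causal attention. We use the same averaging viewpoint. For description length we need every correction down to order $t^{-1/2}$, uniformly over competing weights, and a remainder that vanishes on the set of true parameters.

## 3 Theory: Long-Context MDL

### 3.1 Setup

Let $\mathcal X$ be a finite vocabulary and $W\subset\mathbb R^d$ a closed ball, with Lebesgue measure normalized so that $\operatorname{Vol}W=1$. Fix a point $\omega$ of a torus $\mathbb T$, a finite power of $\mathbb R/2\pi\mathbb Z$. A *transformer* of depth $L$ computes $h_t^0=E(w,x_t)$ and
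$$h_t^l=\Phi_l\Big(w,\,h_t^{l-1},\,\frac1t\sum_{i\le t}\psi_l\big(w,h_t^{l-1},h_i^{l-1},(t-i)\omega\big)\Big),\qquad p_w(\cdot\mid x_{\le t})=\operatorname{softmax}(h_t^L).\tag{1}$$
The maps $E$ and $\psi_l$ are real analytic everywhere. The values of $\psi_l$ lie in an open convex set, and $\Phi_l$ is real analytic whenever its last argument lies in that set. We center the final logits to have sum zero, and take the first token to be uniform.

For a softmax head, take $\psi=(e^{\text{score}}\cdot\text{value},\,e^{\text{score}})$ and let $\Phi$ form the quotient. Thus (1) includes multiple heads, residual connections, GELU, layer normalization with a positive stabilizer, and rotary embeddings. In particular it includes the Pythia architecture. The trivial torus corresponds to no positional encoding.

Write $\mathbf e(\xi)=\exp(\sqrt{-1}\,\xi)$. We assume that, for some $c,\tau>0$,
$$|\mathbf e(\nu\cdot\omega)-1|\ge c|\nu|^{-\tau}\quad\text{for all integer vectors }\nu\ne0.\tag{2}$$
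The standard rotary frequencies can be put in this form (Appendix A.1).

Data are generated by an interior point $w^*\in W$. Suppose tokens $a_j\sim p_{w^*}(\cdot\mid c_j)$ are observed in contexts $c_j$. The redundancy of the mixture code is
$$R=-\log\int_W\prod_j\frac{p_w(a_j\mid c_j)}{p_{w^*}(a_j\mid c_j)}\,dw .$$
We write $R_{N,M}$ when the data are $N$ independent documents of length $M$, and put $n=NM$. By Lemma 5, every upper bound on $R$ is also achieved by a two-part code, up to $O(\log\log n)$.

For a context $c$, let $\ell_c(w)$ be the difference of the logit vectors at $w$ and $w^*$. Let $\mathrm{KL}_c(w)$ be the divergence of $p_{w^*}(\cdot\mid c)$ from $p_w(\cdot\mid c)$. The logits are centered and uniformly bounded (Lemma 1), so
$$\mathrm{KL}_c(w)\asymp|\ell_c(w)|^2\quad\text{uniformly in }c\text{ and }w.\tag{3}$$
Put $D(w)=\sum_j\mathrm{KL}_{c_j}(w)$. The divergence between the laws of a whole document is
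$$K_M(w)=\sum_{1\le|c|<M}p_{w^*}(c)\,\mathrm{KL}_c(w).$$
We exclude the trivial case where every $K_M$ vanishes identically. The learning coefficient and multiplicity of a nonzero $K_M$ are defined by the volume law $\operatorname{Vol}\{K_M\le\epsilon\}\asymp\epsilon^{\lambda}\log^{m-1}(1/\epsilon)$. When $W$ is a small ball around $w^*$, this $\lambda$ is the LLC.

### 3.2 The learning coefficient as a worst case

**Theorem 1.** *There is $M_0$ such that all $K_M$ with $M\ge M_0$ have the same learning coefficient $\lambda$ and multiplicity $m$. If $n$ contexts, of any lengths, are chosen by any rule depending on the past, then*
$$R\le\lambda\log n-(m-1)\log\log n+O_p(1).$$

*Proof.* Lemma 2 and (3) give $M_0$ and $C$ such that $\mathrm{KL}_c\le CK$ for every context, where from now on $K:=K_{M_0}$. Hence $K\le K_M\le CMK$ for $M\ge M_0$, which proves the first claim. Also $D\le CnK$. Apply Lemma 3(a) to $A=\{K\le1/n\}$. ∎

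By Watanabe's theorem, independent documents of fixed length $M\ge M_0$ attain this bound. The proof also allows any fixed averaging weights in place of $1/t$, so it covers masks and fixed attention biases.

### 3.3 Many long documents

Write $X_t\prec t^{-\sigma}$ if $\|X_t\|_{L^p}=O(t^{-\sigma+\epsilon})$ for all $p<\infty$ and $\epsilon>0$. Let $1_x$ be the basis vector of the token $x$.

**Definition 1.** The source $p_{w^*}$ *settles* at rate $\delta\in(0,\frac12]$ if there is a deterministic probability vector $q$ such that
$$\frac1t\sum_{i\le t}\mathbf e(i\,\nu\cdot\omega)\,(1_{x_i}-q)\prec t^{-\delta},\tag{4}$$
with constants independent of the integer vector $\nu$.

The case $\nu=0$ says that token frequencies converge. The other cases say that tokens do not lock onto the rotary phases, and are absent without positional encoding.

Theorem 6 in the appendix shows that for a settling source
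$$\ell_{x_{\le t}}(w)=\sum_{b=(\beta,j)\in B}f_b(w,x_t,t\omega)\,t^{-\beta}\log^jt+r_t(w),\qquad\sup_w|r_t(w)|\prec t^{-1/2}.\tag{5}$$
The set $B$ is finite and deterministic. It consists of $(0,0)$ and pairs with $0<\operatorname{Re}\beta<\frac12$. Each $f_b(w,x,g)$ is a random element of a fixed finite-dimensional space of functions, analytic in $w$ and trigonometric polynomials in $g$. It vanishes at $w^*$.

Let $0=\sigma_0<\dots<\sigma_{r-1}$ be the real parts of the exponents, and put $\sigma_r=\frac12$. Using the $L^2$ norm on $\mathcal X\times\mathbb T$, define the analytic functions
$$G_j(w)=\sum_{b:\ \operatorname{Re}\beta=\sigma_j}\mathbb E\|f_b(w)\|^2\quad(j<r),\qquad G_r=K.$$
Thus $G_j$ measures the disagreement with $w^*$ that is visible at order $t^{-\sigma_j}$. By Lemma 4 there is a continuous, piecewise linear function $\lambda_G$ on $[0,\infty)^{r+1}$ such that
$$\operatorname{Vol}\{w:G_j(w)\le n^{-u_j}\text{ for all }j\}=n^{-\lambda_G(u)+o(1)}\quad\text{when all }u_j>0.\tag{6}$$

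**Definition 2.** The *long-context coefficient* is
$$\Lambda(\theta)=\lambda_G(1-2\theta\sigma_0,\dots,1-2\theta\sigma_r),\qquad0\le\theta\le1.$$

**Theorem 2.** *Suppose the source settles, $M\to\infty$, and $\log M/\log n\to\theta<1$. Then*
$$R_{N,M}=\Lambda(\theta)\log n+o_p(\log n).$$
*The upper bound also holds for $\theta=1$, including $N=1$. The function $\Lambda$ is continuous, piecewise linear and nonincreasing, and $(1-\theta)\lambda\le\Lambda(\theta)\le\lambda$.*

*Proof.* For one document put
$$D_M(w)=\sum_{t<M}\mathrm{KL}_{x_{\le t}}(w),\qquad Q_M(w)=\sum_bM^{1-2\operatorname{Re}\beta}\|f_b(w)\|^2.$$
Theorem 7 gives $G_j\le CK$. It also gives events $\mathcal E_M$ of probability tending to one and variables $\Gamma_M\prec1$ such that, for large $M$ and all $w\in W$,
$$1_{\mathcal E_M}(\log M)^{-C}Q_M-\Gamma_MK\ \le\ D_M\ \le\ (\log M)^CQ_M+\Gamma_MK.\tag{7}$$

Write $f_b=\sum_s\zeta_sF_s$, where the $F_s$ are deterministic and the $\zeta_s$ are orthonormal random variables. Then $\mathbb E\|f_b(w)\|^2=\sum_s\|F_s(w)\|^2$, and $\|f_b(w)\|^2\le|\zeta|^2\,\mathbb E\|f_b(w)\|^2$ for every $w$. With $u_j=1-2\theta\sigma_j$, set
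$$\Psi=N\sum_{j=0}^rM^{1-2\sigma_j}G_j=\sum_{j=0}^rn^{u_j+o(1)}G_j.$$

Fix a small $\epsilon>0$ and sum (7) over the documents. By Markov's inequality, $D\le n^\epsilon\Psi$ on all of $W$ with probability tending to one. Then $D\le1$ on $\{G_j\le n^{-u_j-2\epsilon}\ \forall j\}$. Lemma 3(a), equation (6) and continuity of $\lambda_G$ give the upper bound as $\epsilon\to0$.

Now let $\theta<1$, so that $N\to\infty$. The average over documents of $1_{\mathcal E_M}\zeta\zeta^*$ converges in probability to the identity matrix. Hence, with probability tending to one and simultaneously for all $w$,
$$D\ge\tfrac12(\log M)^{-C}N\sum_{j<r}M^{1-2\sigma_j}G_j-n^\epsilon NK.$$
Each context shorter than $M_0$ begins a positive fraction of the documents, so also $D\ge cNK$. Together these give $D\ge n^{-2\epsilon}\Psi$. Thus $D\ge n^\epsilon$ outside $\{G_j\le n^{-u_j+4\epsilon}\ \forall j\}$. Lemma 3(b) and (6) give the lower bound.

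Finally, for $\theta<1$ the set in (6) lies between $\{K\le c/n\}$ and $\{K\le n^{-(1-\theta)}\}$, and it grows with $\theta$. This gives the remaining claims. ∎

### 3.4 A single document

With one document the random coefficients $f_b$ are not averaged, so we need their structure. Appendix A.3 defines a compact operator $J$, the linear response of the attention averages to their own past. The *slow exponents* $\alpha_1,\dots,\alpha_s$ are the eigenvalues of $I-J$ with real part in $[\delta,\frac12)$, listed with algebraic multiplicity.

Call them *non-resonant* if the numbers $\mathbf j\cdot\alpha$, for $\mathbf j\in\mathbb Z_{\ge0}^s$ with $\operatorname{Re}(\mathbf j\cdot\alpha)<\frac12$, are distinct. This is automatic when $s\le1$. In the non-resonant case, Theorem 6 shows that the sum in (5) is
$$\sum_{\operatorname{Re}(\mathbf j\cdot\alpha)<1/2}c_1^{j_1}\cdots c_s^{j_s}\,F_{\mathbf j}(w,x_t,t\omega)\,t^{-\mathbf j\cdot\alpha},\tag{8}$$
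with random *amplitudes* $c_i$ and deterministic functions $F_{\mathbf j}$ vanishing at $w^*$.

For $\mathcal A\subset\{1,\dots,s\}$ and $j<r$, let $G_j^{\mathcal A}$ be the sum of $\|F_{\mathbf j}(w)\|^2$ over those $\mathbf j$ supported in $\mathcal A$ with $\operatorname{Re}(\mathbf j\cdot\alpha)=\sigma_j$. Put $G_r^{\mathcal A}=K$.

**Theorem 3.** *Suppose the source settles with non-resonant slow exponents, and $W$ is a sufficiently small ball centered at $w^*$. Let $\mathcal A=\{i:c_i\ne0\}$. Then*
$$\frac{R_{1,n}}{\log n}\longrightarrow\lambda_{G^{\mathcal A}}(1-2\sigma_0,\dots,1-2\sigma_r)\quad\text{in probability}.$$
*If all amplitudes are almost surely nonzero, the limit is $\Lambda(1)$.*

*Proof.* Fix one of the finitely many values of $\mathcal A$, and put $u_j=1-2\sigma_j$. On the corresponding event, $Q_n\asymp\sum_{j<r}n^{u_j}G_j^{\mathcal A}$, with positive finite random constants independent of $n$ and $w$. By (7), apart from an event of vanishing probability:

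- $D\le1$ on $\{G_j^{\mathcal A}\le n^{-u_j-\epsilon}\text{ for }j\le r\}$;
- $D\ge n^\epsilon$ outside $\{G_j^{\mathcal A}\le n^{-u_j+2\epsilon}\text{ for }j<r\}$.

Both sets are deterministic, so Lemma 3 applies. Since $u_r=0$, the local part of Lemma 4 shows that both volume exponents tend to $\lambda_{G^{\mathcal A}}(u)$ as $\epsilon\to0$. If no amplitude vanishes, then $G_j^{\mathcal A}\asymp G_j$. ∎

## 4 Results

### 4.1 Rapidly settling sources

Suppose the source settles at rate $\frac12$. Then (5) has only its constant term, which equals $T(w)-T(w^*)$. Here $T(w)$ is the *bigram table* of logits that $w$ assigns to the next token, given the current token, after a very long sample from the source. It lies in a space of dimension $|\mathcal X|(|\mathcal X|-1)$.

**Theorem 4.** *(a) For every transformer and every $W$, multiplying the final logits by a sufficiently small $\gamma>0$ makes every source in $W$ settle at rate $\frac12$.*

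*(b) Suppose the source settles at rate $\frac12$, the map $T$ has constant rank $\varrho$ near $w^*$, and $W$ is a sufficiently small ball centered there. Then*
$$R_{1,n}=\tfrac\varrho2\log n+o_p(\log n).$$
*If also $K$ is comparable to the squared distance from a submanifold, then for $\theta<1$,*
$$R_{N,M}=\lambda\log N+\tfrac\varrho2\log M+o_p(\log n).$$

*Proof.* Part (a) is proved in Appendix B.1. For (b), the constant rank theorem gives coordinates with $G_0\asymp|z'|^2$, where $z'\in\mathbb R^\varrho$. There are no slow exponents, so Theorem 3 gives the first formula.

Since $G_0\le CK$, the submanifold lies in $\{z'=0\}$. Straightening it gives $K\asymp|z'|^2+|z''|^2$ with $z''\in\mathbb R^{2\lambda-\varrho}$. By (6),
$$\Lambda(\theta)=\tfrac\varrho2+(1-\theta)\big(\lambda-\tfrac\varrho2\big)=(1-\theta)\lambda+\theta\tfrac\varrho2.\qquad∎$$

In this case the LLC multiplies the logarithm of the number of documents. To leading order, lengthening them costs no more than it would for a first-order Markov chain.

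### 4.2 A singular family with long memory

Let $\mathcal X=\{\pm1\}$, and let one uniform attention head compute $s_t=\frac1t\sum_{i\le t}x_i$. Fix $\alpha\in(0,1)$ and put
$$p_w(x\mid x_{\le t})\propto\exp\big(x\,[(1-\alpha)s_t+f_w(s_t)]\big),\qquad f_w(s)=\sum_{j=1}^Ha_j\tanh(b_js).$$
The weights are $w=(a,b)\in\mathbb R^{2H}$. The source is the singular point $w^*=0$, and $W$ is a sufficiently small ball around it.

**Theorem 5.** *Let $k=\lfloor\sqrt H\rfloor$ and $e_i=\frac12-\theta\min\{(2i-1)\alpha,\frac12\}$. Both for $\theta<1$ and for a single document, $R_{N,M}/\log n$ converges in probability to*
$$\Lambda(\theta)=e_1+\dots+e_k+\frac{H-k^2}{2k+1}\,e_{k+1}.\tag{9}$$
*In particular $\lambda=\frac{H+k^2+k}{4k+2}$, and for $\alpha\le\frac1{4k+2}$,*
$$R_{N,M}=\lambda\log n-H\alpha\log M+o_p(\log n).$$

For small irrational $\alpha$, the coefficient $\lambda-H\alpha$ of a single document is irrational. It therefore cannot be the learning coefficient of any analytic loss.

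*Proof.* Appendix B.2 shows that the source settles at rate $\min\{\alpha,\frac12\}$. It also shows that for $\alpha<\frac12$ the only slow exponent is $\alpha$, with an almost surely nonzero amplitude $c$. So Theorems 2 and 3 apply, and by continuity it suffices to compute $\Lambda(\theta)$ for $\theta<1$.

*Reduction to moments.* We have $f_w(s)=\sum_{i\ge1}\tau_iy_is^{2i-1}$, where $y_i=\sum_ja_jb_j^{2i-1}$ and the Taylor coefficients $\tau_i$ of $\tanh$ are nonzero. The $y_i$ satisfy the linear recurrence with characteristic polynomial $\prod_j(z-b_j^2)$. They therefore lie in the ideal generated by $y_1,\dots,y_H$. By the closure theorem quoted in Lemma 2, so does $f_w(s)$ for $|s|\le1$. Conversely, each $y_i$ is a multiple of a limit of divided differences of $f_w$ at rational points, so Lemma 2 gives $y_i^2\le CK$. Hence $K\asymp\sum_{i\le H}y_i^2$.

For $\alpha<\frac12$, the expansion of $s_t$ is $V(ct^{-\alpha})$ for a deterministic polynomial $V(z)=z+\cdots$. The first $j$ Taylor coefficients of $f_w(V(z))$ span the same space as the $y_i$ with $2i-1\le j$. For $\alpha\ge\frac12$, only the constraint on $K$ is present. Since $e_i$ is nonincreasing in $i$, in both cases the set in (6) is, up to constants in the inequalities,
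$$A_n=\{w:|y_i|\le n^{-e_i}\text{ for }1\le i\le H\}.$$

*Lower bound on the volume.* Put $v=e_{k+1}/(2k+1)$ and $b=n^{-v}b'$. Let $b'$ range over a small closed box on which its coordinates are positive and distinct. The variables $z_i=\sum_ja_j(b'_j)^{2i-1}$ are uniformly nondegenerate linear coordinates for $a$, and $y_i=n^{-(2i-1)v}z_i$. Thus $\operatorname{Vol}A_n\ge cn^{-\kappa}$, where
$$\kappa=Hv+\sum_{i\le H}\big(e_i-(2i-1)v\big)_+=\sum_{i\le k}e_i+(H-k^2)v.$$
This is the right side of (9).

*Upper bound on the volume.* Fix $b$ and a set $S$ of $p$ hidden units. Up to sign, the map $(a_j)_{j\in S}\mapsto(y_1,\dots,y_p)$ has determinant
$$\Delta_S=\prod_{j\in S}b_j\prod_{j<j'\in S}(b_j^2-b_{j'}^2).$$
So the slice of $A_n$ at $b$ has volume at most $Cn^{-(e_1+\dots+e_p)}/|\Delta_S|$.

Take the geometric mean of these bounds over a uniformly random set $S$, of size $p+1$ with probability $\xi$ and of size $p$ otherwise. The slice then has volume at most
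$$Cn^{-(e_1+\dots+e_p+\xi e_{p+1})}\prod_j|b_j|^{-A}\prod_{j<j'}|b_j^2-b_{j'}^2|^{-B},\qquad A=\frac{p+\xi}H,\quad B=\frac{p(p-1)+2p\xi}{H(H-1)},$$
with $B=0$ if $H=1$.

Selberg's integral $\int_{[0,1]^H}\prod_jt_j^{a-1}\prod_{j<j'}|t_j-t_{j'}|^{-B}\,dt$ is finite when $a>0$, $B<2/H$ and $(H-1)B<2a$ (Forrester and Warnaar, 2008). Substituting $t_j=b_j^2$ gives $a=(1-A)/2$. All three conditions follow from
$$A+(H-1)B=\frac{p^2+(2p+1)\xi}{H}<1.$$
If $H>k^2$, take $p=k$ and let $\xi\uparrow(H-k^2)/(2k+1)$. If $H=k^2$, take $p=k-1$ and let $\xi\uparrow1$. This proves (9). The last formula of the theorem follows from $\sum_{i\le k}(2i-1)=k^2$. ∎

## 5 Conclusion

The learning coefficient of a transformer bounds its redundancy however the contexts are chosen. For long documents from a settling source, the actual coefficient is $\Lambda(\theta)$, which depends both on the singularities of the model and on how quickly attention relaxes.

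Our results assume a realizable source. The exact formulas also assume settling, which we verify for every architecture at high temperature and for the family in Section 4.2, but not for trained language models. For a single document with resonant exponents we prove only the upper bound. Determining the coefficient in that case, and for sources with several possible limiting frequencies, remains open.

# Appendix

Appendix A proves the technical results used in Section 3. Appendix B verifies the properties of the sources in Section 4.

## A Theoretical Results for Long-Context MDL

### A.1 Assumptions and notation

**Rotary frequencies.** The usual frequencies are rational powers of an integer, so they are algebraic. Take the coordinates of $\omega$ to be a $\mathbb Z$-basis of the additive group they generate. Liouville's inequality bounds $|\nu\cdot\omega|$ below by a constant times a negative power of $|\nu|$. Mahler (1953) bounds $|\pi-\xi|$ below in the same way in terms of the height of $\xi$, for algebraic $\xi$ of bounded degree. Applying this to $\xi=\nu\cdot\omega/2l$, with $0<|l|\le C|\nu|$, gives (2).

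**Query states.** We evaluate the network on every possible query token $x$ and phase $g$, keeping the actual keys and values. Suppressing $w$, put $Y_t^0(x,g)=E(w,x)$ and
$$S_t^l(x,g)=\frac1t\sum_{i\le t}\psi_l\big(Y_t^{l-1}(x,g),Y_i^{l-1}(x_i,i\omega),g-i\omega\big),\qquad Y_t^l=\Phi_l(Y_t^{l-1},S_t^l).$$
Then $h_t^l=Y_t^l(x_t,t\omega)$. For a probability vector $q$, define $S^l[q]$ and $Y^l[q]$ by the same recursion, replacing the average over $(x_i,i\omega)$ by integration against $q\otimes dg$. Here $dg$ is Haar probability measure. These functions do not depend on $g$, and $T(w)=Y^L[q](w)$. We write $\mathcal F_t=\sigma(x_1,\dots,x_t)$.

### A.2 Lemmas

**Lemma 1.** *There are a complex neighborhood $U$ of $W$ and a complex strip around $\mathbb T$ on which all $S_t^l$ and $Y_t^l$ are holomorphic in $(w,g)$ and bounded, uniformly in $t$ and the tokens. Their increments in $t$ are uniformly $O(1/t)$.*

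*Proof.* We use induction on $l$. For real $(w,g)$, the values of $Y^{l-1}$ lie in a fixed compact set. So $S^l$ lies in a fixed compact convex subset of the domain of $\Phi_l$. The maps $\psi_l$ and $\Phi_l$ are holomorphic and Lipschitz on complex neighborhoods of these compact sets.

Averaging does not increase the supremum norm. A complex displacement of $(w,g)$ by $\eta$ therefore moves every argument by at most $C_l\eta$, and all arguments stay in those neighborhoods when $\eta$ is small. Passing from $t$ to $t+1$ adds one term to the average and changes the query by $O(1/t)$. ∎

Let $H^\infty(U)$ be the Banach space of bounded holomorphic functions on $U$. Let $\mathcal I$ be the closed linear span in it of the coordinates of all the $\ell_c$.

**Lemma 2.** *There are $M_0$ and $C$ such that $|f(w)|^2\le C\|f\|_U^2\,K_{M_0}(w)$ for all $f\in\mathcal I$ and $w\in W$.*

*Proof.* We use Cartan's closure theorem (Hörmander, 1990, §6.3). If holomorphic functions converge uniformly near a point and their germs lie in an ideal of the local ring, then so does the germ of their limit.

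Near each point of $W$, a given $f\in\mathcal I$ is therefore a finite combination of coordinates of the $\ell_c$, with holomorphic coefficients. Every context has positive probability. By (3) and compactness, $|f|^2\le MK_M$ on $W$ for some $M$. So the closed, convex, symmetric sets $\{f\in\mathcal I:|f|^2\le MK_M\text{ on }W\}$ cover $\mathcal I$. By Baire's theorem one of them has interior, and hence contains a ball around zero. ∎

The next lemma is a standard prior-mass argument.

**Lemma 3.** *Suppose at most $n$ tokens are observed. Let $A=A_n\subset W$ be deterministic with $\operatorname{Vol}A\ge n^{-O(1)}$, and fix $\epsilon>0$.*

*(a) $R\le-\log\operatorname{Vol}A+C\sup_AD+O_p(1)$.*

*(b) On the event that $D\ge n^\epsilon$ on $W\setminus A$, we have $R\ge-\log\operatorname{Vol}A-O_p(1)$.*

*Proof.* Write $R=-\log\int e^{-\mathcal L(w)}dw$, where $\mathcal L$ is the log likelihood ratio. All conditional probabilities are bounded below, so the conditional $\chi^2$, squared Hellinger and KL divergences are comparable. Conditioning token by token shows that
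$$e^{\mathcal L-CD},\qquad e^{-\mathcal L},\qquad e^{-\mathcal L/2+cD}$$
all have mean at most one, for each $w$.

Jensen's inequality, applied twice, gives
$$R+\log\operatorname{Vol}A\le\operatorname{avg}_A\mathcal L\le C\sup_AD+\log\operatorname{avg}_Ae^{\mathcal L-CD}.$$
Markov's inequality now proves (a).

For (b), Markov's inequality gives $\int_Ae^{-\mathcal L}=O_p(\operatorname{Vol}A)$. Both $\mathcal L$ and $D$ are $Cn$-Lipschitz. A union bound over a $1/n$-net therefore gives $\mathcal L\ge2cD-C\log n$ on all of $W$, with probability tending to one. On the stated event, the integral over $W\setminus A$ is then smaller than every power of $n$. ∎

**Lemma 4.** *Let $G_0,\dots,G_r$ be nonnegative, analytic near $W$, and zero at $w^*$. Then (6) holds for a continuous, piecewise linear function $\lambda_G$ on $[0,\infty)^{r+1}$. If $W$ is a sufficiently small ball centered at $w^*$, it also holds when some $u_j$ are zero and the corresponding constraints are deleted.*

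*Proof.* Discard functions that vanish identically. Simultaneous resolution of singularities (Watanabe, 2009, Chapter 2) gives, near each point, a proper analytic map that is an isomorphism off a null set. In local coordinates it makes the $G_j$, the defining function of $W$, and the Jacobian into monomials times nonvanishing factors.

By compactness, the volume is comparable to a finite sum of integrals over boxes $[0,1]^d$, on which $G_j\asymp z^{k_j}$ and $dw\asymp z^hdz$. When all $u_j>0$, a box with some $k_j=0$ eventually contributes nothing. Every other box contributes $n^{-\mathrm{LP}(u)+o(1)}$, where
$$\mathrm{LP}(u)=\min\{(h+\mathbf 1)\cdot v:\ v\ge0,\ k_j\cdot v\ge u_j\ \forall j\}.$$
For the lower bound, integrate over $z_i\le cn^{-v_i}$ with $v$ optimal. For the upper bound, note that $z^{h+\mathbf 1}\le Cn^{-\mathrm{LP}(u)}$ on the constrained set and that $z^{\epsilon(h+\mathbf 1)-\mathbf 1}$ is integrable for every $\epsilon>0$. Each $\mathrm{LP}$ is finite, continuous and piecewise linear. Let $\lambda_G$ be their minimum.

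For the local statement, cover the compact fiber over $w^*$ by charts centered on that fiber. By properness these cover the preimage of every sufficiently small ball, and that preimage contains a neighborhood of each center. Every $G_j$ vanishes at each center, so every $k_j$ is nonzero. The same boxes therefore contribute whichever constraints are deleted. ∎

The following construction adapts the sampling codes of Harsha et al. (2010).

**Lemma 5.** *For each $n$ there is a two-part code whose length exceeds that of the mixture code by at most $(d+2)\log\log n+O(1)$ on every data set of at most $n$ tokens.*

*Proof.* After shrinking $U$, every log likelihood is holomorphic on $U$ and bounded by $Cn$. On each of finitely many polydiscs covering $W$, it is determined to constant accuracy by $O(\log^dn)$ Taylor coefficients of $O(\log n)$ bits each. So there are at most $e^{A-2}$ data sets, with $A=O(\log^{d+1}n)$, whose log likelihoods approximate all the others to within $1$ on $W$.

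For one of these, let $r(w)$ be the ratio of the likelihood to the mixture. It has mean one, and $r\le Cn^d$ by the Lipschitz bound. Draw $w_1,\dots,w_B$ uniformly from $W$, with $B=\lceil ACn^d\rceil$. Then
$$\mathbb P\big(Ar(w_j)<j\text{ for all }j\big)\le\exp\big(-\mathbb E\lfloor Ar\rfloor\big)\le e^{1-A}.$$
By a union bound, some codebook has an index with $Ar(w_j)\ge j$ for each representative. Encode $j$ with length $\log j+\log(1+\log B)$, which satisfies Kraft's inequality. The excess length is at most $\log A+\log(1+\log B)+O(1)$. ∎

We now turn to the dynamics. Let $P_t(g)$ be the matrix whose row $x$ is $\operatorname{softmax}Y_t^L(w^*,x,g)$. For real $g$ its entries are bounded below. It therefore contracts zero-sum row vectors in $\ell^1$ by a uniform factor $\kappa<1$, and this persists on a thinner strip. The contraction principle gives a unique bounded row vector $\rho_t(g)$ of sum one with
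$$\rho_t(g+\omega)=\rho_t(g)P_t(g).$$
It is holomorphic in $g$, and it is a holomorphic, Lipschitz function of $P_t$. In particular its increments in $t$ are $O(1/t)$.

**Lemma 6.** *(a) With $d_i=1_{x_i}-\rho_i(i\omega)$, we have $\sum_{i\le t}\mathbf e(\xi i)d_i\prec t^{1/2}$, with constants independent of $\xi\in\mathbb R$.*

*(b) In the supremum norm on $U\times\mathcal X\times\mathbb T$, up to an error $\prec t^{-1/2}$,*
$$S_t^l(x,g)=\frac1t\sum_{i\le t}\sum_{x'}\int\rho_i(x',g')\,\psi_l\big(Y_t^{l-1}(x,g),Y_i^{l-1}(x',g'),g-g'\big)\,dg'.\tag{10}$$

*Proof.* (a) For $i\le u<i+s$, Lemma 1 gives
$$\mathbb E[1_{x_{u+1}}\mid\mathcal F_i]=\mathbb E[1_{x_u}\mid\mathcal F_i]\,P_i(u\omega)+O(s/i).$$
Subtracting the recursion for $\rho_i$ and using contraction gives $\mathbb E[d_{i+s}\mid\mathcal F_i]=O(\kappa^s+s/i)$. Take $s=\lceil C\log t\rceil$, so that $\kappa^s\le1/t$. For $i>s$ write
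$$d_i=\mathbb E[d_i\mid\mathcal F_{i-s}]+\sum_{j=0}^{s-1}\big(\mathbb E[d_i\mid\mathcal F_{i-j}]-\mathbb E[d_i\mid\mathcal F_{i-j-1}]\big).$$
The first terms, together with the indices $i\le s$, contribute $O(\log^2t)$. For each $j$, the remaining weighted sum over $i$ is a martingale with bounded increments. Azuma's inequality finishes the proof.

(b) Fix $t,w,x,g$. Let $\varphi_i(x',g')$ be the factor $\psi_l(\cdots)$ in (10), and let $\bar\varphi_i=\sum_{x'}\rho_i\varphi_i$. By Lemma 1, the Fourier coefficients of both are $O(e^{-c|\nu|})$, with increments $O(e^{-c|\nu|}/i)$ in $i$. The error in (10), multiplied by $t$, is
$$\sum_\nu\sum_{i\le t}\mathbf e(i\nu\cdot\omega)\,d_i\cdot\widehat{\varphi_i}(\nu)+\sum_{\nu\ne0}\sum_{i\le t}\mathbf e(i\nu\cdot\omega)\,\widehat{\bar\varphi_i}(\nu).$$
Sum by parts in $i$. By (2), the second sum is $O(\log t)$. With $Z_i^\nu=\sum_{u\le i}\mathbf e(u\nu\cdot\omega)d_u$, the first is at most
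$$C\sum_\nu e^{-c|\nu|}\Big(|Z_t^\nu|+\sum_{i<t}|Z_i^\nu|/i\Big).$$
This bound does not depend on $(w,x,g)$, and it is $\prec t^{1/2}$ by (a). ∎

For $b=(\beta,j)\in\mathbb C\times\mathbb Z_{\ge0}$, put $\phi_b(t)=t^{-\beta}\log^jt$.

**Lemma 7.** *Suppose the source settles. Fix a finite set $B$ of such pairs and a degree bound. There are events $\mathcal E_M$ with $\mathbb P(\mathcal E_M)\to1$ on which all trigonometric polynomials $f_b(x,g)$ within that bound satisfy*
$$\sum_{M/2<t<M}\Big|\sum_bf_b(x_t,t\omega)\phi_b(t)\Big|^2\ge(\log M)^{-C}\sum_bM^{1-2\operatorname{Re}\beta}\|f_b\|^2.$$
*Consequently, if the $f_b$ are random and the inner sum is $\prec t^{-\sigma}$, then $f_b=0$ almost surely whenever $\operatorname{Re}\beta<\sigma$.*

*Proof.* Enlarge $B$ so that it is closed under lowering $j$. Then $\sum_bf_b\phi_b(t)=\sum_bf'_b\phi_b(t/M)$. The vector $(f'_{\beta,j})_j$ is obtained from $(M^{-\beta}f_{\beta,j})_j$ by a unipotent matrix whose inverse is polynomial in $\log M$.

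Consider the Gram matrix, divided by $M$, of the sequences $1\{x_t=x\}\,\mathbf e(t\nu\cdot\omega)\,\phi_b(t/M)$ on $M/2<t<M$. By (2), (4) and summation by parts, it converges in probability to the corresponding Gram matrix in $L^2(q\otimes dg\otimes ds|_{[1/2,1]})$. Every $q(x)$ is positive because conditional probabilities are bounded below. The $\phi_b$ are linearly independent, so the limit is positive definite. This proves the inequality.

For the consequence, the left side has expectation $O(M^{1-2\sigma+\epsilon})$ for every $\epsilon>0$. Let $M\to\infty$. ∎

Let $\mathcal B$ denote a space of continuous maps from $\mathcal X\times\mathbb T$ to a finite power of $H^\infty(U)$, with the supremum norm. Let $\mathcal B_*$ be the analogous space with values in a finite power of $\mathbb C$.

**Definition 3.** A random sequence in $\mathcal B$ or $\mathcal B_*$ has an *expansion to order* $\sigma\le\frac12$ if
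$$X_t-X_\infty-\sum_{b\in B}f_b\phi_b(t)\prec t^{-\sigma}.$$
Here $X_\infty$ is deterministic and independent of $g$, and $B$ is a finite deterministic set with $0<\operatorname{Re}\beta<\sigma$. The $f_b$ have all moments and lie in a deterministic finite-dimensional space of trigonometric polynomials in $g$.

Applying linear functionals and Lemma 7 shows that the coefficients are unique. We call a map *equivariant* if it commutes with translations of $g$.

**Lemma 8.** *Let $0<\delta\le\sigma\le\frac12$.*

*(a) Let $X_t$ be uniformly bounded, with an expansion to order $\sigma$ and $X_t-X_\infty\prec t^{-\delta}$. Let $F$ be equivariant, holomorphic near $(X_\infty,X_\infty)$, and uniformly bounded on the pairs $(X_t,X_i)$. Then $\frac1t\sum_{i\le t}F(X_t,X_i)$ has an expansion to order $\sigma$. If $F$ and its derivative vanish at $(X_\infty,X_\infty)$, the order improves to $\min\{\sigma+\delta,\frac12\}$.*

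*(b) Let $J$ be compact and equivariant on $\mathcal B_*$, and let $v_t\prec t^{-\delta}$ be uniformly bounded. If $f_t=v_t-J\frac1t\sum_{i\le t}v_i$ has an expansion to order $\sigma$ with limit zero, then so does $v_t$.*

*Proof.* (a) Replace $F$ by its Taylor polynomial of degree $p\ge1/\delta$. By boundedness the remainder is at most $C(\|X_t-X_\infty\|+\|X_i-X_\infty\|)^{p+1}$, whose average is $\prec t^{-1/2}$.

Substitute the expansion into the polynomial. A term containing the remainder of that expansion is $\prec t^{-\sigma}$. If it has degree at least two, it is $\prec t^{-\min\{\sigma+\delta,1/2\}}$. Every other term is a coefficient times $\phi_b(t)\frac1t\sum_{i\le t}\phi_{b'}(i)$. Either this is within the allowed error, or it equals $t^{-\beta-\beta'}$ times a polynomial in $\log t$, up to an error $\prec t^{-1}$. The Taylor coefficients are equivariant multilinear maps, so they add Fourier frequencies. The new coefficients therefore have the required form.

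(b) Extend $v$ as a step function, and put $z(\tau)=e^{-\tau}\int_1^{e^\tau}v$. Absorbing errors $\prec t^{-1}$ into $f$, we obtain, with $t=e^\tau$,
$$v=Jz+f,\qquad\dot z=(J-I)z+f,\qquad z(0)=0.$$
Split $\mathcal B_*=E_+\oplus E_-$, where $E_+$ is the spectral subspace of $J$ for real parts greater than $1-\sigma$. It is finite-dimensional and translation invariant, so it consists of trigonometric polynomials. On $E_-$ the spectral radius formula gives $\|e^{(J-I)\tau}\|\le C_\epsilon e^{(-\sigma+\epsilon)\tau}$.

Each term $f_b\tau^je^{-\beta\tau}$ of $f$ has a particular solution equal to $e^{-\beta\tau}$ times a polynomial in $\tau$. Its coefficients depend linearly and equivariantly on $f_b$. On $E_-$ this holds because $J-I+\beta$ is invertible, and on $E_+$ by the Jordan decomposition.

Let $\tilde f\prec e^{-\sigma\tau}$ be the remainder of $f$. On $E_-$, its contribution and the homogeneous solution are both $\prec e^{-\sigma\tau}$. On $E_+$, its contribution is
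$$e^{(J-I)\tau}\int_0^\infty e^{(I-J)u}\tilde f(u)\,du-\int_\tau^\infty e^{(J-I)(\tau-u)}\tilde f(u)\,du.$$
The eigenvalues of $I-J$ on $E_+$ have real part below $\sigma$. So the first integral converges in every $L^p$, and the second is $\prec e^{-\sigma\tau}$.

Thus $v$ is a finite combination of functions $\phi_b$, up to an error $\prec t^{-\sigma}$. The only new exponents are eigenvalues of $I-J$. Since $v_t\prec t^{-\delta}$, uniqueness removes all terms with real part below $\delta$. ∎

### A.3 Theorems

At $w=w^*$, collect the attention averages into $S_t=(S_t^1,\dots,S_t^L)\in\mathcal B_*$. The states $Y_t^l$ and the vector $\rho_t$ are functions of $S_t$. So (10) becomes a closed equation,
$$S_t-\frac1t\sum_{i\le t}F(S_t,S_i)\prec t^{-1/2}.\tag{11}$$
The map $F$ is equivariant and holomorphic near $(S[q],S[q])$. Let $F_1$ and $F_2$ be its partial derivatives there.

The query in layer $l$ depends only on earlier layers, so $F_1$ is nilpotent. The operator $F_2$ is a sum of bounded operators followed by integral operators with continuous kernels, so it is compact. The *response operator* is the compact equivariant operator
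$$J=(I-F_1)^{-1}F_2.$$

**Theorem 6.** *If the source settles, then $Y_t^L$ has an expansion to order $\frac12$ in $\mathcal B$. In particular (5) holds, uniformly over $w\in U$. If the slow exponents are non-resonant, the expansion has the form (8).*

*Proof.* We first show by induction on $l$ that $S_t^l-S^l[q]\prec t^{-\delta}$ and $Y_t^l-Y^l[q]\prec t^{-\delta}$ in $\mathcal B$. In the definition of $S_t^l$, replacing both states by $Y^{l-1}[q]$ costs $\prec t^{-\delta}$. What remains is the average of a deterministic function of $(x_i,i\omega)$, whose Fourier coefficients decay exponentially and uniformly in $(w,x,g)$. Now apply (2) and (4).

Taking limits in (11) gives $S[q]=F(S[q],S[q])$ at $w^*$. Put $v_t=S_t-S[q]$, and let $\tilde F$ be $F$ minus its first-order Taylor polynomial. Then, up to an error $\prec t^{-1/2}$,
$$v_t-J\frac1t\sum_{i\le t}v_i=(I-F_1)^{-1}\frac1t\sum_{i\le t}\tilde F(S_t,S_i).$$
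The sequence $v_t$ has the empty expansion to order $\delta$. Lemma 8(a) followed by Lemma 8(b) improves any order $\sigma\ge\delta$ to $\min\{\sigma+\delta,\frac12\}$. After finitely many steps we reach $\frac12$.

Lemma 8(a) now gives an expansion of $\rho_t$. Applying it to (10) and to $\Phi_l$, one layer at a time, gives expansions of every $Y_t^l$ in $\mathcal B$. Subtracting the value at $w^*$ yields (5).

Suppose the slow exponents are non-resonant. Then they are simple, and we fix an eigenvector $V_i$ for each. The operations in Lemma 8(a) preserve the form (8). At each improvement step, the forcing contains only terms with $|\mathbf j|\ge2$. For these, $J-I+\mathbf j\cdot\alpha$ is invertible, so the particular solutions keep the same form. The surviving homogeneous solutions are $c_iV_it^{-\alpha_i}$. They define the amplitudes, which agree between successive steps by uniqueness. ∎

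**Theorem 7.** *If the source settles, then $G_j\le CK$ for every $j$, and (7) holds.*

*Proof.* We first show that the Fourier coefficients of every $f_b$, as functions of $w$, lie in $\mathcal I$ almost surely. Apply to a coordinate of (5) a bounded linear functional on $H^\infty(U)$ that vanishes on $\mathcal I$. The left side becomes zero and the remainder is $\prec t^{-1/2}$. By Lemma 7, the functional annihilates every $f_b$ almost surely. The coefficients lie in a fixed finite-dimensional space, so by Hahn–Banach finitely many functionals suffice to prove the claim.

Lemma 2 now gives $G_j\le CK$. It also follows that each coordinate of $r_t$ lies in $\mathcal I$, and therefore
$$\sum_{t<M}|r_t(w)|^2\le C\Big(\sum_{t<M}\|r_t\|_U^2\Big)K(w).$$
Let $\Gamma_M$ be a large constant times the sum in parentheses. Then $\Gamma_M\prec1$.

Write (5) as $\ell=\bar\ell+r$, so that $\frac12|\bar\ell|^2-|r|^2\le|\ell|^2\le2|\bar\ell|^2+2|r|^2$. By (3), the lower bound in (7) follows from Lemma 7. The upper bound follows from $\sum_{t<M}|\phi_b(t)|^2\le M^{1-2\operatorname{Re}\beta}(\log M)^C$ and the equivalence of norms on trigonometric polynomials of bounded degree. ∎

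## B The Sources of Section 4

### B.1 High temperature

We prove Theorem 4(a). Let $\gamma\le1$, and let $Y^L$ denote the logits before multiplication by $\gamma$. By Brouwer's theorem, there is a probability vector $q$ that is stationary for the matrix $\operatorname{softmax}(\gamma Y^L[q])$ at $w^*$. Fix $p<\infty$ and $0<\sigma<\frac12$, and put
$$\Theta_t=\max_{i\le t}\ i^\sigma\Big\|\sup_{g\in\mathbb T}|\rho_i(g)-q|\Big\|_{L^p}.$$

Lemma 6 does not assume settling, so we may compare (10) with the recursion for $S^l[q]$. Since $\frac1t\sum_{i\le t}i^{-\sigma}\le2t^{-\sigma}$, induction on the layers gives
$$i^\sigma\big\|Y_i^L-Y^L[q]\big\|_{L^p}\le C\Theta_t+C'\qquad(i\le t).$$
Here $C$ depends only on the architecture and $W$, and $C'$ does not depend on $t$.

The map $Y^L\mapsto\rho$ has Lipschitz constant $O(\gamma)$ and sends $Y^L[q]$ to $q$. Hence $\Theta_t\le C''\gamma\Theta_t+O(1)$, where $C''$ also depends only on the architecture and $W$. For $\gamma<1/C''$ the sequence $\Theta_t$ is bounded, so $\rho_t-q\prec t^{-1/2}$. Lemma 6(a) now gives (4) with $\delta=\frac12$. ∎

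### B.2 The long-memory source

Put $\mu=1-\alpha$ and $X_t=ts_t$. Then $\mathbb E[x_{t+1}\mid\mathcal F_t]=\tanh(\mu s_t)=\mu_ts_t$, where $\max\{0,\mu-s_t^2\}\le\mu_t\le\mu$.

**Settling.** For even $p\ge2$, the binomial theorem gives
$$\mathbb EX_{t+1}^p\le(1+p\mu/t)\,\mathbb EX_t^p+C_p\big(1+\mathbb EX_t^{p-2}\big).$$
Induction on $p$ yields $\mathbb EX_t^p=O(t^{p\gamma})$ for every $\gamma>\max\{\mu,\frac12\}$. This is (4) with $\delta=\min\{\alpha,\frac12\}$.

**The slow exponent.** Here $F_1=0$, and $F$ takes values in the constant functions of $x$. On constants, $F(S,S')=\tanh(\mu S')$. So $J$ has rank one with nonzero eigenvalue $\mu$. For $\alpha<\frac12$, the only slow exponent is therefore $\alpha$, and $t^\alpha s_t$ converges in probability to its amplitude $c$.

**The amplitude is nonzero.** Let $\alpha<\frac12$. Put $\Pi_t=\prod_{i<t}(1+\mu_i/i)$ and $Z_t=X_t/\Pi_t$. Then $Z$ is a martingale with increments $(x_{t+1}-\mu_ts_t)/\Pi_{t+1}$.

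The sum $\sum_ts_t^2/t$ has finite expectation, so $\Pi_t/t^\mu$ has a positive finite limit almost surely. Since $2\mu>1$, the conditional variances of $Z$ are almost surely summable, and $Z_t$ converges. It remains to show that $Z_\infty\ne0$.

Fix $T$, and let $\tau\le\infty$ be the first $t\ge T$ with $\sum_{i=T}^ts_i^2/i>2$. Then $\tau>2T$, and $\Pi_t\asymp\Pi_T(t/T)^\mu$ for $T\le t\le\tau$, with deterministic constants. The conditional variance of each token is bounded below. With $v=T/\Pi_T^2$, orthogonality of increments and Burkholder's inequality give
$$\mathbb E[Z_\tau^2\mid\mathcal F_T]\ge Z_T^2+c'v,\qquad\mathbb E[Z_\tau^4\mid\mathcal F_T]\le C(Z_T^4+v^2).$$
By Cauchy–Schwarz, $\mathbb P(Z_\tau\ne0\mid\mathcal F_T)\ge c_0$ for a constant $c_0>0$ independent of $T$. Thus
$$\mathbb P(Z_\infty\ne0\mid\mathcal F_T)\ge c_0-\mathbb P(\tau<\infty\mid\mathcal F_T).$$
As $T\to\infty$, the last term tends to zero in $L^1$. By Lévy's zero–one law, the left side tends to the indicator of $\{Z_\infty\ne0\}$. That indicator is therefore one almost surely. ∎
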